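# Truthful Review Beyond Monotonicity: An Exchange Condition and Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A conference with noisy reviews can make better decisions if authors rank their own submissions honestly. Zhang, Schoenebeck and Su obtain honest rankings by reviewing papers in sequence, under several monotonicity conditions. We replace their conditions on the review process by a single exchange condition, which applies to a larger class of mechanisms. For sequential mechanisms, this condition exactly characterizes a local form of truthfulness. The larger class also contains a rate-optimal mechanism. With $n$ papers of bounded quality and Gaussian noise, we show that 1) the best regret under the earlier conditions is $\Theta(n/\sqrt{\log n})$; 2) a new mechanism, exactly truthful for every i.i.d. noise distribution, has regret $O(n^{3/4})$; 3) every mechanism facing a strategic author has regret $\Omega(n^{3/4})$, whatever it asks her to report.

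## 1 Introduction

Authors know things about their papers that reviewers do not, but they also want those papers accepted. Su [2] showed that an author will rank her submissions honestly when her utility is convex in the adjusted scores. An author who counts acceptances does not have such a utility.

Zhang, Schoenebeck and Su [1] handle this author with the *sequential review mechanism*, which reads papers in the reported order and may stop after poor scores. Their main theorem [1, Theorem 4.1] asserts truthfulness when the acceptance policy, the review policy and the state transitions are monotone. They note that these conditions are not necessary. They also suggest that their benchmark, the isotonic mechanism supplied with the true ranking, is probably out of reach.

This leaves two questions. How much of the monotonicity is needed, and how well can a truthful mechanism perform? We give a more general truthfulness theorem and use it to find the optimal rate.

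### 1.1 Contributions and Results

**A more general truthfulness theorem.** Theorem 4.1 proves truthfulness from an exchange condition on the expected number of papers that pass a cutoff. The cutoff need not be sequential, need not use ordered states, and need not increase with the scores. For sequential mechanisms, the condition is necessary and sufficient for local truthfulness (Theorem 4.3).

Theorem 4.1 implies the theorem of [1] when termination is recorded in the review state, as it is in all the truthful examples of [1] (Proposition 4.4). Without that proviso, the earlier statement has a counterexample (Section 4.5).

**Conference utility.** We construct the *residual quota mechanism* and measure its regret, the worst-case loss against accepting exactly the papers of positive quality. For Gaussian noise of fixed, known variance, we prove the following rates.

| Mechanisms | Best regret |
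|---|---|
| Monotone sequential mechanisms of [1] | $\Theta(n/\sqrt{\log n})$ |
| Mechanisms covered by Theorem 4.1 | $\Theta(n^{3/4})$ |
| All mechanisms, with a strategic author | $\Theta(n^{3/4})$ |
| Isotonic mechanism supplied with the true ranking | $O(\sqrt n)$ |

Thus no further weakening of our condition can improve the rate, and the benchmark of [1] is indeed unattainable. With Laplace noise the first row becomes $\Theta(n)$, while our mechanism still achieves $O(n^{3/4})$.

**Review burden.** If only $m$ papers can be reviewed, the optimal regret under Gaussian noise is $\Theta(nm^{-1/4})$. One round of reviews achieves it.

## 2 Related Works

The closest work is [1]. We use its model and its idea of exchanging the noise of two adjacent papers. Our exchange condition resembles its four-score condition on states, but is imposed on expected counts.

The isotonic mechanism [2] has been extended to coauthorship [3] and to exponential families [4]. Wen et al. [5] remove convexity when an author nominates a single paper for an award. These results concern utilities of adjusted scores and do not cover an author who counts acceptances. We borrow from [2] the fact that raising the partial sums of the scores raises their isotonic fit in the majorization order.

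Shan et al. [6] study acceptance with a known prior. Their optimal mechanism solves a linear program of size exponential in $n$, and they show that a natural ranking mechanism is not truthful. Their union mechanisms move acceptance probability to the best reported items, as our quotas do. To our knowledge, minimax regret rates for this problem were not previously known.

Several other ingredients are classical. Quotas link decisions in [7, 8]. Random splitting protects incentives in auctions [9] and in peer selection [10]. Our lower bounds use the chi-square mixture method [11] and a likelihood-ratio interchange argument [12].

## 3 Model

An author has $n$ papers with arbitrary labels. Paper $i$ has quality $q_i$ and review score $r_i=q_i+\epsilon_i$. The author observes $s_i=q_i+\xi_i$ and reports a ranking. As in the proof in [1], we take the pairs $(\xi_i,\epsilon_i)$ to be i.i.d. from her point of view, that is, given her signals. Perfect information is the case $\xi_i=0$.

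She earns $u(q_i)$ for each accepted paper, where $u$ is nonnegative and nondecreasing and expected rewards are finite. The conference earns $q_i$. A mechanism is *truthful* if ranking by decreasing signal maximizes her expected reward, for all signals, all such noise distributions and all such $u$. All policies are measurable.

## 4 Truthful Group Review Mechanisms

We first define the framework and prove the main theorem. We then specialize it to sequential review and present the new mechanism.

### 4.1 The Group Review Framework

**Definition 1.** A *group review mechanism* has three components.

- A *partition* of the papers into groups $G_\ell$, drawn independently of the report and the noise. Let $y^\ell$ list the scores of $G_\ell$ in the reported order, and let $y=(y^\ell)_\ell$.
- A *cutoff policy*, which uses only the partition and $y$ to draw integers $0\le K_\ell\le |G_\ell|$. The first $K_\ell$ papers of $G_\ell$ are *admitted*, and the others are rejected. We require that $c_{\ell,k}(y)=\Pr(K_\ell\ge k\mid y)$ not depend on $y^\ell_k$.
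- An *acceptance policy*, which accepts an admitted paper of score $r$ with probability $P_{\rm acc}(r)$.

Scores that are never used need not be collected. The mechanism is *sequential* if there is one group and $c_k$ depends only on $y_1,\dots,y_{k-1}$. Every sequential review mechanism of [1] has this form, with "admitted" meaning "reviewed".

The expected number of admitted papers among the first $m$ of a group is
$$C_{\ell,m}(y)=\sum_{k\le m}c_{\ell,k}(y).$$

### 4.2 An Exchange Condition for Truthfulness

**Definition 2.** Let $F$ be a bounded function of $y$. Choose two adjacent positions in one group, fix the other scores, fix $x\in\mathbb R$, and set
$$f(d)=F(\dots,x+d,\;x-d,\dots),\qquad g(d)=f(d)-f(-d).$$
We call $F$ *exchange-monotone* if every such $g$ is nondecreasing. A cutoff policy is exchange-monotone if every $C_{\ell,m}$ is, for every partition.

In words, the advantage of placing the higher score first grows with the gap between the two scores. The property is preserved by sums and mixtures. It holds when $f$ is nondecreasing. It also holds when $f$ is even, which permits arbitrary symmetric dependence on the scores of a group.

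**Theorem 4.1.** *A group review mechanism is truthful if $P_{\rm acc}$ is nondecreasing and the cutoff policy is exchange-monotone.*

The proof shows that the true ranking maximizes all the expectations $\mathbb E C_{\ell,m}$ at once, and then sums by parts.

**Lemma 4.2.** *Let $F$ be exchange-monotone, let $a\ge a'$, and let $(e,e')$ be an exchangeable pair. At adjacent positions of a group, with the other scores fixed,*
$$\mathbb E F(\dots,a+e,a'+e',\dots)\ge \mathbb E F(\dots,a'+e,a+e',\dots).$$

*Proof.* Put $x=(a+a'+e+e')/2$, $\delta=(a-a')/2$ and $t=(e-e')/2$. The difference of the two integrands is $f(t+\delta)-f(t-\delta)$. Exchanging $e$ and $e'$ fixes $x$ and negates $t$. The average of the two resulting differences is $\frac12[g(t+\delta)-g(t-\delta)]\ge0$. ∎

*Proof of Theorem 4.1.* Fix the partition. Let $\pi$ be any report and $\pi^*$ the true ranking. Each score is the signal in that position plus an i.i.d. copy of $\epsilon-\xi$. We can sort each group by adjacent swaps that move a higher signal forward. Applying Lemma 4.2 to each swap, conditionally on the other scores, gives
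$$\mathbb E_\pi C_{\ell,m}\le \mathbb E_{\pi^*}C_{\ell,m}\qquad\text{for all }\ell,m.\tag{1}$$

Define $w(s)=\mathbb E[u(s-\xi)P_{\rm acc}(s-\xi+\epsilon)]$, which is nonnegative and nondecreasing. A paper's admission probability depends only on the scores of other papers. By independence, a paper with signal $s$ in position $k$ of $G_\ell$ therefore earns $w(s)\,\mathbb E_\pi c_{\ell,k}$.

Let $w_1\ge\dots\ge w_{|G_\ell|}$ be the values of $w$ in $G_\ell$, and put $w_{|G_\ell|+1}=0$. Since $c_{\ell,k}$ is nonincreasing in $k$, the rearrangement inequality bounds the reward from this group by
$$\sum_k w_k\,\mathbb E_\pi c_{\ell,k}=\sum_m(w_m-w_{m+1})\,\mathbb E_\pi C_{\ell,m}.\tag{2}$$
Under $\pi^*$ the reward equals this bound, and by (1) the bound is largest under $\pi^*$. Summing over groups finishes the proof. ∎

### 4.3 Sequential Review

**Definition 3.** Take $P_{\rm acc}\equiv1$ and an author who knows $q_1\ge\dots\ge q_n$. A sequential cutoff policy is *locally truthful* if swapping papers $t$ and $t+1$ in the true ranking never helps her. This must hold for all $q$, $t$ and $u$, all fixed scores of the other papers, and all exchangeable laws of $(\epsilon_t,\epsilon_{t+1})$.

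**Theorem 4.3.** *A sequential cutoff policy is locally truthful if and only if it is exchange-monotone.*

*Proof.* Sufficiency follows from Lemma 4.2 and (2), with $w_k=u(q_k)$.

For necessity, fix positions $t,t+1$, the other scores, $x$, and $d<d'$. If $m\le t$, then $C_m$ ignores both positions and $g=0$. Let $m\ge t+1$. Put $\delta=(d'-d)/2$ and $e=(d'+d)/2$. Choose strictly decreasing qualities with $q_t=x+\delta$ and $q_{t+1}=x-\delta$. Let the noise pair be $(e,-e)$ or $(-e,e)$ with equal probability, and let $u(q)=\mathbf 1[q\ge q_m]$. Under either report the reward is $\mathbb E C_m$. The gain from honesty is $\frac12[g(d')-g(d)]$, so $g(d')\ge g(d)$. ∎

We now recall the conditions of [1]. A mechanism there has ordered states, which we index by real numbers, and an absorbing bottom state $\omega$. In state $\phi$ it reviews the next paper with probability $P_{\rm rev}(\phi)$ and otherwise stops for good. A score $r$ in round $i$ leads to the random state $\mu_i(\phi,r)$. Write $\tilde\mu(r,r'\mid\phi)=\mu_{i+1}(\mu_i(\phi,r),r')$. The mechanism is *monotone* if:

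1. $P_{\rm acc}$ and $P_{\rm rev}$ are nondecreasing, and $\mu_i$ is stochastically nondecreasing in both arguments.
2. $\tilde\mu(r',r\mid\phi)$ stochastically dominates $\tilde\mu(r,r'\mid\phi)$ whenever $r'\ge r$.
3. For $r_1\le r_2\le r_3\le r_4$ with $r_1+r_4=r_2+r_3$, the pair (maximum, minimum) of $\tilde\mu(r_4,r_1\mid\phi)$ and $\tilde\mu(r_2,r_3\mid\phi)$ dominates that of $\tilde\mu(r_1,r_4\mid\phi)$ and $\tilde\mu(r_3,r_2\mid\phi)$, in upper-orthant probabilities.

We say that *termination is recorded* if $P_{\rm rev}(\phi)=\mathbf 1[\phi\ne\omega]$. The naive, coin-flip and credit pool mechanisms of [1] all have this form.

**Proposition 4.4.** *A monotone sequential mechanism in which termination is recorded has an exchange-monotone cutoff policy.*

The proof is in Appendix A.1.

### 4.4 The Residual Quota Mechanism

An author may try to hide weak papers among strong ones. If she does, her ranking explains less of the variation in quality. Our mechanism estimates the unexplained variation and lowers her quota accordingly.

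Fix an integer $1\le b\le n/3$ and a number $v\ge0$, the conference's estimate of the noise variance. On $\mathbb R^b$ we use the normalized inner product $\langle x,x'\rangle=\frac1b\sum_i x_ix'_i$ and its norm. Given score vectors $y,z\in\mathbb R^b$, let $p$ be the isotonic fit of $y$, that is, its projection onto $\{p_1\ge\dots\ge p_b\}$. The *residual* is
$$\Delta=\|z\|^2-v-\|p\|^2.$$
Let $\psi(x)$ equal $0$ for $x\le0$, $2x-x^2$ for $0\le x\le1$, and $1$ for $x\ge1$. For $a\in\{0,1\}$ and $h>0$, define
$$T_a(h)=\frac1b\sum_{i=1}^b\psi\Big(\frac{p_i}{h}+a\Big)-\frac{\Delta}{h^2},
\qquad
\kappa(y,z)=\begin{cases}\sup_{h>0}T_0(h)&\text{if }\Delta>0,\\[2pt] \inf_{h>0}T_1(h)&\text{if }\Delta\le0.\end{cases}$$

Lemma A.1 shows that $0\le\kappa\le1$. The quota $\kappa$ estimates the fraction of papers with positive quality. For example, if every $p_i$ equals $\bar p>0$ and $\Delta>0$, then $\kappa=\bar p^2/(\bar p^2+\Delta)$. This is Cantelli's lower bound on that fraction for mean $\bar p$ and variance $\Delta$.

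**Mechanism 1 (residual quota).**

1. Split the papers uniformly at random into $G_1,G_2,G_3$, each of size $b$, and a remainder $G_0$. Review $G_1,G_2,G_3$.
2. Set $\kappa_1=\kappa(y^2,y^3)$, $\kappa_2=\kappa(y^3,y^1)$ and $\kappa_0=\kappa_3=\kappa(y^1,y^2)$.
3. Round $\kappa_\ell|G_\ell|$ at random to a neighboring integer $K_\ell$, preserving the mean. Admit the first $K_\ell$ papers of $G_\ell$.

**Proposition 4.5.** *The residual quota mechanism is truthful for every $b$, every $v$ and every nondecreasing $P_{\rm acc}$.*

The proof is in Appendix A.2. The key fact is that $\psi(x)+x^2$ is convex, although $\psi$ is not. The residual supplies the quadratic term. Truthfulness does not require $v$ to be correct.

### 4.5 A Non-truthful Example

Conditions 1–3 alone do not ensure truthfulness, because $\tilde\mu$ does not see a termination caused by $P_{\rm rev}$ between two transitions.

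Start in state $0$ and let $\mu_i(\phi,r)=\phi+\beta(r)$. Here $\beta(r)$ is $1$ for $r\ge0$, $-1$ for $-8\le r<0$, and $-2$ for $r<-8$. On real states, let $P_{\rm rev}(\phi)$ be $1$ for $\phi\ge0$ and $\frac12$ otherwise. Take $P_{\rm acc}\equiv1$. Condition 1 is clear. Conditions 2 and 3 hold with equality because addition commutes.

Let $u\equiv1$, let $q=(2,1,0)$ be known, and let the noise be $\pm10$ with equal probability. The increment of paper 1 is uniform on $\{1,-1\}$, and that of paper 2 is uniform on $\{1,-2\}$. Whichever comes first, round 2 is reviewed with probability $3/4$. Round 3 is reviewed with probability
$$\tfrac14\big(1+\tfrac12+\tfrac12+\tfrac14\big)=\tfrac9{16}\ \text{ under }(1,2,3),\qquad
\tfrac14\big(1+1+\tfrac14+\tfrac14\big)=\tfrac{10}{16}\ \text{ under }(2,1,3).$$
Lying is strictly better. The repair is to include the stopping coin in $\mu_i$ before checking the conditions. The specific mechanisms proposed in [1] are unaffected.

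## 5 Evaluating the Residual Quota Mechanism

As in the evaluation in [1], the author now knows the qualities. We scale them to lie in $[-1,1]$. The *regret* of a mechanism is
$$R=\sup_{q\in[-1,1]^n}\Big\{\sum_i\max(q_i,0)-\mathbb E\sum_i q_i\mathbf 1[i\text{ is accepted}]\Big\}.$$
In a truthful mechanism the author reports the true ranking.

### 5.1 Mechanisms of Comparison

A *general mechanism* receives a message from an arbitrary set. It then reads scores adaptively, at most one per paper, and accepts any subset of the papers. The author sends a message that maximizes her expected number of acceptances, breaking ties in any way. Truthful ranking mechanisms are a special case.

A general mechanism is *score-monotone* if, for each message, the expected number of acceptances is nondecreasing in every score. Every sequential mechanism satisfying condition 1 is score-monotone. Indeed, the expected number of acceptances from round $i$ on satisfies
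$$V_i(\phi)=P_{\rm rev}(\phi)\big[P_{\rm acc}(y_i)+\mathbb E V_{i+1}(\mu_i(\phi,y_i))\big],$$
and backward induction shows that it is nondecreasing in the state and in the scores.

The benchmark of [1] is the isotonic mechanism supplied with the true ranking. With threshold zero, it accepts a prefix of largest total score. Its loss is then at most $2\max_k|\epsilon_1+\dots+\epsilon_k|$, with papers indexed by rank. For centered noise of variance $\sigma^2$, Doob's inequality bounds its regret by $4\sigma\sqrt n$.

### 5.2 Results

All proofs are in Appendix B.

**Theorem 5.1.** *Suppose the noise has mean zero, variance $\sigma^2$ and finite fourth moment. The residual quota mechanism with $P_{\rm acc}\equiv1$ reads $3b$ scores and has*
$$R\le C\,n\,b^{-1/4}+2n\sqrt{|v-\sigma^2|},$$
*where $C$ depends only on $\mathbb E\epsilon^4$. For $b=\lfloor n/3\rfloor$ and $|v-\sigma^2|=O(n^{-1/2})$, this is $O(n^{3/4})$.*

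**Theorem 5.2.** *Under $\mathcal N(0,\sigma^2)$ noise, every general mechanism that reads at most $m$ scores has*
$$R\ge\frac{\min(\sigma,1)}{24}\,n\,m^{-1/4}.$$

For fixed, known $\sigma>0$, the optimal regret is therefore $\Theta(nm^{-1/4})$ for every review budget $3\le m\le n$. In particular, asking for more than a ranking cannot improve the rate.

The next theorem shows why both relaxations in our framework matter.

**Theorem 5.3.** *Fix a centered noise distribution of positive variance and let $n\to\infty$.*

*(a) Every score-monotone mechanism has $R=\Omega(n/\sqrt{\log n})$ under Gaussian noise, and $R=\Omega(n)$ under Laplace noise.*

*(b) Every sequential mechanism with an exchange-monotone cutoff policy has $R=\Omega(n/\sqrt{\log n})$ under Gaussian noise and honest reporting.*

*(c) Under Gaussian noise, the naive sequential mechanism of [1], which stops at the first rejection, has $R=O(n/\sqrt{\log n})$ for a suitable threshold.*

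## 6 Limitations, Discussions, and Future Work

**Scope of the characterization.** Theorem 4.3 characterizes local truthfulness. We do not claim that the exchange condition is necessary for truthfulness under i.i.d. noise alone. It remains open whether a truthful sequential mechanism can have regret $o(n/\sqrt{\log n})$. By Theorem 5.3, it could be neither score-monotone nor locally truthful.

**Monotonicity.** In our mechanism, raising one paper's score can hurt the author's other papers. Theorem 5.3(a) shows that the optimal rate requires giving up score-monotonicity. A paper is never hurt by its own higher score.

**Scale and coauthorship.** The truthfulness results hold for small $n$, but the gains in regret are asymptotic. They are most relevant when one party submits many items, as on the content platforms discussed in [1]. We treat a single author throughout.

## 7 Conclusion

One exchange condition gives honest rankings in a class of mechanisms that extends sequential review. Under Gaussian noise, the extension lowers the best regret from order $n/\sqrt{\log n}$ to order $n^{3/4}$. No mechanism facing a strategic author achieves a better rate.

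## A Proofs in Section 4

### A.1 Proof of Proposition 4.4

Fix $m$, positions $t,t+1$ and the other scores. The law of the state $\phi$ in round $t$ does not depend on $y_t,y_{t+1}$, so we may condition on $\phi$. We split $C_m$ into three parts.

Rounds up to $t$ contribute a constant. Round $t+1$, if $m\ge t+1$, contributes $\Pr(\mu_t(\phi,y_t)\ne\omega)$. This is nondecreasing in $y_t$, so its function $g$ is nondecreasing.

Rounds $t+2,\dots,m$, if there are any, contribute $W(y_t,y_{t+1})=\mathbb E V(\tilde\mu(y_t,y_{t+1}\mid\phi))$. Here $V$ is the expected number of those rounds that are reviewed, as a function of the state in round $t+2$. By condition 1 and backward induction, $V$ is nondecreasing.

Condition 3 implies stochastic dominance for the maxima and for the minima separately. Since $V(X)+V(Y)=V(\max(X,Y))+V(\min(X,Y))$, we obtain
$$W(r_4,r_1)+W(r_2,r_3)\ge W(r_1,r_4)+W(r_3,r_2).$$
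With $(r_1,r_2,r_3,r_4)=(x-d',x-d,x+d,x+d')$, this says $g(d')\ge g(d)$ for $0\le d\le d'$. As $g$ is odd, it is nondecreasing on $\mathbb R$. ∎

### A.2 Truthfulness of the Residual Quota Mechanism

We use two standard facts.

- The partial sums of the isotonic fit $p$ form the least concave majorant of the partial sums of $y$ [13].
- If $p,p'$ are nonincreasing vectors with equal totals, and every partial sum of $p'$ is at least that of $p$, then $\sum_i\chi(p'_i)\ge\sum_i\chi(p_i)$ for every convex $\chi$ [14].

Write $N(t)=\frac1b\#\{i:p_i>t\}$.

**Lemma A.1.** *We have $0\le\kappa\le1$. For every $h>0$,*
$$N(h)-\Delta/h^2\le\kappa\le N(0)\quad\text{if }\Delta>0,$$
$$N(0)\le\kappa\le N(-h)+|\Delta|/h^2\quad\text{if }\Delta\le0.$$

*Proof.* From $\mathbf 1[x>1]\le\psi(x)\le\mathbf 1[x>0]$ we get
$$N(h)\le T_0(h)+\Delta/h^2\le N(0)\le T_1(h)+\Delta/h^2\le N(-h).\tag{3}$$
This gives both displayed bounds. As $h\to\infty$, $T_0(h)\to0$ and $T_1(h)\to1$. Hence $\kappa\ge0$ in the first case and $\kappa\le1$ in the second. ∎

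**Lemma A.2.** *Fix $z$. Put $(x+d,x-d)$ in two adjacent positions of $y$ and fix its other entries. Then $\kappa(y,z)$ is nondecreasing in $d$.*

*Proof.* Increasing $d$ raises one partial sum of $y$ and preserves the others, including the total. The least concave majorant therefore rises and keeps its endpoints. So $\sum_i\chi(p_i)$ is nondecreasing in $d$ for every convex $\chi$. In particular, $\Delta$ is nonincreasing in $d$. It is also continuous, because projection is continuous.

The derivative of $\psi(x)+x^2$ is $2x$ for $x\le0$, $2$ on $[0,1]$, and $2x$ for $x\ge1$. This function is therefore convex. So is
$$\chi_{a,h}(x)=\psi(x/h+a)+x^2/h^2,$$
which differs from $\psi(x/h+a)+(x/h+a)^2$ by an affine function. Since
$$T_a(h)=\frac1b\sum_i\chi_{a,h}(p_i)-\frac{\|z\|^2-v}{h^2},$$
both $\kappa^-(d)=\sup_hT_0(h)$ and $\kappa^+(d)=\inf_hT_1(h)$ are nondecreasing, as extended-real functions.

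Let $d<d'$. The only remaining case is $\Delta(d)>0\ge\Delta(d')$. Choose $d_0\in(d,d']$ with $\Delta(d_0)=0$. By (3), $\kappa^-(d_0)\le\kappa^+(d_0)$. Hence
$$\kappa^-(d)\le\kappa^-(d_0)\le\kappa^+(d_0)\le\kappa^+(d').\qquad∎$$

*Proof of Proposition 4.5.* The quota $\kappa_\ell$ uses no score from $G_\ell$, so Definition 1 holds. The rounding gives $C_{\ell,m}=\min(m,\kappa_\ell|G_\ell|)$. Consider two adjacent positions in one group. If that group is the first argument of $\kappa_\ell$, then $f$ is nondecreasing by Lemma A.2. If it is the second argument, then $f$ is even, because only $\|z\|^2$ is used. Otherwise $f$ is constant. The cutoff policy is thus exchange-monotone, and Theorem 4.1 applies. ∎

## B Proofs in Section 5

### B.1 Proof of Theorem 5.1

Implied constants depend only on $\mathbb E\epsilon^4$. We identify a nonincreasing vector $x$ of length $k$ with the step function $t\mapsto x_{\lceil kt\rceil}$ on $(0,1]$, and write $\|\cdot\|_1$ for the norm of $L^1(0,1]$. Define
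$$L(x,\kappa)=\int_0^\kappa \max(-x(t),0)\,dt+\int_\kappa^1\max(x(t),0)\,dt.$$
A group of size $k$ with sorted qualities $x$ and quota $\kappa$ contributes $kL(x,\kappa)$ to the regret, on average over the rounding. Also $|L(x,\kappa)-L(x',\kappa)|\le\|x-x'\|_1$.

Fix a nonempty group, with quota $\kappa=\kappa(y,z)$. Write $y=\theta+e$ and $z=\theta'+e'$, where $\theta,\theta'$ are the sorted qualities of the two groups that set the quota. The noise terms are i.i.d. and independent of the partition.

**Step 1: loss against the fit.** Integrating over level sets gives
$$L(p,\kappa)=\int_0^\infty\big[(N(h)-\kappa)_++(\kappa-N(-h))_+\big]\,dh.$$
By Lemma A.1, one term in the integrand vanishes and the other is at most $\min(1,|\Delta|/h^2)$. Thus
$$L(p,\kappa)\le2\sqrt{|\Delta|}.\tag{4}$$

**Step 2: error of the fit.** Condition on the partition. Let $M=\max_j|e_1+\dots+e_j|$. Since $p$ is monotone, summation by parts gives
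$$|\langle p,e\rangle|\le(p_1-p_b+|p_b|)M/b\le3M\max_i|p_i|/b.$$
By the concave majorant formula, $p_1$ is the average of a prefix of $y$, and $p_b$ is the average of a suffix. Hence $\max_i|p_i|\le1+W+W'$, where $W$ and $W'$ are the largest absolute prefix and suffix averages of $e$.

Partial sums of $e$ form a martingale, and its running averages form a reverse martingale. Doob's inequality gives $\mathbb EM^2\le4b\sigma^2$ and $\mathbb EW^2,\mathbb EW'^2\le4\sigma^2$. By Cauchy–Schwarz,
$$\mathbb E|\langle p,e\rangle|\le6\sigma(1+4\sigma)\,b^{-1/2}.$$

The vector $p$ is the projection of $y$ onto a convex cone containing $\theta$. Therefore $\langle y-p,p\rangle=0$ and $\langle y-p,\theta-p\rangle\le0$. These relations rearrange to
$$\|p\|^2-\|\theta\|^2=2\langle p,e\rangle-\|p-\theta\|^2,\qquad \|p-\theta\|^2\le\langle p-\theta,e\rangle.$$
Since $\mathbb E\langle\theta,e\rangle=0$, we conclude that
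$$\mathbb E\|p-\theta\|^2=O(b^{-1/2}),\qquad\mathbb E\big|\|p\|^2-\|\theta\|^2\big|=O(b^{-1/2}).\tag{5}$$

**Step 3: the residual.** Both $\|\theta\|^2$ and $\|\theta'\|^2$ are means of $b$ values sampled without replacement from $q_1^2,\dots,q_n^2\in[0,1]$. They have the same expectation, and each has variance at most $1/(4b)$. Moreover,
$$\|z\|^2-\sigma^2-\|\theta'\|^2=\frac1b\sum_i\big(2\theta'_ie'_i+e_i'^2-\sigma^2\big).$$
Given the partition, these summands are independent and centered, with bounded variance. Together with (5), this yields
$$\mathbb E|\Delta|\le|v-\sigma^2|+O(b^{-1/2}).\tag{6}$$

**Step 4: transfer to the group.** Let $\bar q$ be the sorted vector of all qualities. For a uniformly random group of size $k$ with sorted qualities $x$,
$$\|x-\bar q\|_1=\int_{-1}^1\Big|\frac{\#\{i:x_i>t\}}k-\frac{\#\{i:q_i>t\}}n\Big|\,dt.$$
The integrand has expectation at most $1/(2\sqrt k)$, so $\mathbb E\|x-\bar q\|_1\le k^{-1/2}$. Likewise $\mathbb E\|\theta-\bar q\|_1\le b^{-1/2}$. Using (4)–(6), Jensen's inequality and $\|p-\theta\|_1\le\|p-\theta\|$,
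$$\begin{aligned}\mathbb EL(x,\kappa)&\le\mathbb EL(p,\kappa)+\mathbb E\|p-\theta\|_1+b^{-1/2}+k^{-1/2}\\&\le2\sqrt{|v-\sigma^2|}+O(b^{-1/4})+k^{-1/2}.\end{aligned}$$
Multiply by $k$ and sum over the at most four groups. The last terms total at most $2\sqrt n\le2nb^{-1/4}$. ∎

### B.2 Proof of Theorem 5.2

Let $0<\delta,H\le1$. In instance $A$, all qualities equal $\delta$. Let $\alpha$ be the author's message there, and let $N_A$ be her expected number of acceptances. In the random instance $B$, the qualities are i.i.d. uniform on $\{-\delta,H\}$.

**Lemma B.1.** *If sending $\alpha$ in $B$ yields at least $N_A-n/4$ acceptances on average, then $R\ge\delta n/8$.*

*Proof.* Instance $A$ gives $R\ge\delta(n-N_A)$. In each realization of $B$, the author's best response does at least as well as $\alpha$. On average only $n/2$ papers have positive quality, so $R\ge\delta(N_A-n/4-n/2)$. Adding the two bounds gives $2R\ge\delta n/4$. ∎

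Take $\delta=\min(\sigma,1)m^{-1/4}/3$ and $H=3\delta$, and put $a=2\delta/\sigma$. Fix the message $\alpha$. Whichever papers the mechanism chooses to read, their scores are i.i.d. with law
$$P_A=\mathcal N(\delta,\sigma^2)\quad\text{or}\quad P_B=\tfrac12\mathcal N(-\delta,\sigma^2)+\tfrac12\mathcal N(3\delta,\sigma^2).$$
At $z=(r-\delta)/\sigma$, the likelihood ratio is $e^{-a^2/2}\cosh(az)$. Its second moment under $P_A$ is $\cosh(a^2)\le e^{a^4/2}$. Since $ma^4\le16/81$, Cauchy–Schwarz gives
$$\mathrm{TV}(P_A^{\otimes m},P_B^{\otimes m})\le\tfrac12\sqrt{e^{8/81}-1}<\tfrac14.$$
The number of acceptances lies in $[0,n]$, so Lemma B.1 applies. ∎

### B.3 Proof of Theorem 5.3(a)

Write the noise as $\sigma Z$, where $Z$ is standard Gaussian or standard Laplace, with density $f$. Use the instances of Appendix B.2 with $H=5\delta$, and put $a=2\delta/\sigma$. Let $F_A,F_B$ be the distribution functions of one score. With $z=(r-\delta)/\sigma$,
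$$2\big(F_B(r)-F_A(r)\big)=\int_0^a\big[f(z+t)-2f(z-2t)\big]\,dt.\tag{7}$$

For Gaussian noise, take $\tau=\sqrt{2\ln(4n)}$ and $\delta=\min(\sigma,1)/(12\tau)$. If $z\ge-\tau$ and $0\le t\le a$, then
$$f(z+t)/f(z-2t)=e^{-3zt+3t^2/2}\le e^{1/2+1/24}<2.$$
So $F_B(r)\le F_A(r)$ for all $r\ge\delta-\sigma\tau$. Couple each paper's two scores by quantiles, independently across papers. The $B$-score is at least the $A$-score unless the latter is below $\delta-\sigma\tau$, which has probability at most $1/(4n)$. With probability at least $3/4$, all scores are therefore weakly higher in $B$. Score-monotonicity gives the hypothesis of Lemma B.1.

For Laplace noise, take $\delta=\min(\sigma,1)/10$. The density ratio is at most $e^{3a}\le e^{3/5}<2$ for every $z$. By (7), the coupling always succeeds. In both cases $R\ge\delta n/8$. ∎

### B.4 Proof of Theorem 5.3(b)

Rescale so that $\sigma=1$. Let $\tau=2\sqrt{\ln n}$, $\delta=1/(20\tau)$ and $M=\lceil3n/4\rceil$. Instance $A$ has all qualities $\delta$. Instance $D$ has $M$ qualities $5\delta$, followed by $n-M$ qualities $-\delta$. Both are admissible for large $n$. Let $F=C_n$ be the expected number of reviewed papers. We first show that
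$$\mathbb E_DF\ge\mathbb E_AF-o(n).\tag{8}$$

**Two moves.** For independent scores, neither of the following changes decreases $\mathbb EF$.

1. Replace the law of the last score by any other law. This is harmless because $F$ ignores $y_n$.
2. Swap adjacent densities $\nu,\nu'$, so that $\nu'$ comes first, when $\nu'/\nu$ is nondecreasing.

Indeed, with the other scores fixed, the second move changes $\mathbb EF$ by
$$\iint_{x>x'}\big[\nu'(x)\nu(x')-\nu(x)\nu'(x')\big]\big[F(\dots,x,x',\dots)-F(\dots,x',x,\dots)\big]\,dx\,dx'.$$
The first factor is nonnegative by assumption. The second is nonnegative because $g(d)\ge g(0)=0$ for $d\ge0$.

**Three densities.** Let $P_q$ be the density of $\mathcal N(q,1)$ conditioned on $[-\tau,\infty)$. In either instance, conditioning all scores in this way changes their joint law by $o(1)$ in total variation, and so changes $\mathbb EF$ by $o(n)$. On $[-\tau,\infty)$ define
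$$\nu_0=P_{-\delta},\qquad\nu_1=2P_\delta-\nu_0,\qquad\nu_2=4P_{5\delta}-3\nu_1.$$

The ratio $\rho=\nu_0/P_\delta$ equals $ce^{-2\delta x}$ for a constant $c=1+o(1)$. For large $n$, its maximum $\rho(-\tau)=ce^{0.1}$ lies in $[1,4/3]$. Thus $\nu_1$ is a positive probability density, and $\nu_1/\nu_0=2/\rho-1$ is increasing.

Next, $\nu_1/P_{5\delta}=c'(2-\rho)e^{-4\delta x}$ with $c'=1+o(1)$. Its logarithmic derivative is $2\delta\rho/(2-\rho)-4\delta\le0$. Its value at $-\tau$ is at most $c'e^{0.2}<4/3$. Hence $\nu_2$ is a positive probability density and $\nu_2/\nu_1$ is nondecreasing. So is $\nu_2/\nu_0$.

**Rearranging.** Encode a product of these densities by a word in $\{0,1,2\}^n$. The moves let us overwrite the last letter and move a letter forward past smaller or equal ones.

Since $P_\delta=\frac12\nu_0+\frac12\nu_1$, conditioned $A$ is a mixture of words in $\{0,1\}^n$ with $J\sim\mathrm{Bin}(n,\frac12)$ ones. Since $P_{5\delta}=\frac34\nu_1+\frac14\nu_2$, conditioned $D$ is a mixture of words in $\{1,2\}^M\times\{0\}^{n-M}$ with $J'\sim\mathrm{Bin}(M,\frac34)$ ones. Draw the two words independently. As $\mathbb EJ'\ge9n/16$, we have $J\le J'$ with probability $1-o(1)$.

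On this event the moves turn the first word into the second. First sort it to $1^J0^{n-J}$. Then, $J'-J$ times, overwrite the last zero with a one and move it past the zeros. Finally, $M-J'$ times, overwrite the last zero with a two and move it to its place among the nonzero letters. Since $0\le F\le n$, this proves (8).

**Regret.** Let $\gamma(q)=\mathbb EP_{\rm acc}(q+\epsilon)$. If the regret at $A$ exceeds $\delta n/20$, we are done. Otherwise $\gamma(\delta)\,\mathbb E_AF\ge0.95n$, so $\gamma(\delta)\ge0.95$ and $\mathbb E_AF\ge0.95n$. The laws $\mathcal N(\pm\delta,1)$ are within $o(1)$ in total variation, so $\gamma(-\delta)\ge0.95-o(1)$.

By (8), the expected number of negative papers reviewed in $D$ is at least $\mathbb E_DF-M\ge(0.2-o(1))n$. A paper's score is independent of whether it is reviewed. The regret at $D$ is therefore at least $(0.19-o(1))\delta n$. ∎

### B.5 Proof of Theorem 5.3(c)

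Let $\Phi$ be the standard normal distribution function. Choose $\tau$ with $\Phi(-\tau)=1/n$, so that $\tau\sim\sqrt{2\ln n}$, and use the threshold $-\sigma\tau$. A reviewed paper of quality $q$ is rejected with probability $h(q)=\Phi(-\tau-q/\sigma)$.

For $q\ge0$ we have $h(q)\le e^{-\tau q/\sigma}/n$. Earlier papers have weakly higher quality. By a union bound, a paper of quality $q\ge0$ is lost with probability at most $e^{-\tau q/\sigma}$. It thus contributes at most $qe^{-\tau q/\sigma}\le\sigma/\tau$ to the regret.

For $-1\le q<0$ and $\tau\ge1/\sigma$, Mills' inequality $\Phi'(\tau)\ge\tau\Phi(-\tau)$ gives
$$h(q)\ge|q|\Phi'(\tau)/\sigma\ge|q|\tau/(\sigma n).$$
At most one reviewed paper is rejected, so $\sum_i\Pr(i\text{ is reviewed})\,h(q_i)\le1$. The negative papers therefore contribute at most $\sigma n/\tau$ in total. Hence $R\le2\sigma n/\tau$. ∎
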